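# On the Bayes optimality of maximum depth classifiers : an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Chaudhuri (2005) showed that maximum depth classifiers based on half-space, simplicial, majority and projection depth asymptotically attain the Bayes risk for equally likely, unimodal elliptic populations that differ only in location. Their proof rests on separate monotonicity and uniform convergence theorems for these depths. This article gives a short proof that needs none of those theorems. The only limit theorems it uses are the strong law for relative frequencies and dominated convergence. One coupling of the sample with the population handles all four empirical depths, and one random hyperplane gives strict monotonicity of both simplicial and majority depth. The companion results for spatial depth and simplicial volume depth follow with little extra work.

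**Keywords and Phrases :** Bayes risk, coupling, data depth, elliptic symmetry, location shift models, random hyperplanes.

## 1 Introduction : depth functions and earlier work

A depth function ranks the points of $R^d$ from the center of a distribution outwards. Let $Z,Z_0,\ldots,Z_d$ be independent observations from a distribution $Q$. We shall need the following depths of a point $x$.

- Half-space depth (HD) (Tukey, 1975) is
$$HD(Q,x)=\inf\{Q(H): H\text{ is a closed half-space containing }x\}.$$

- Simplicial depth (SD) (Liu, 1990) is
$$SD(Q,x)=\Pr\{x\in\mathrm{conv}(Z_0,\ldots,Z_d)\}.$$

- Majority depth (MJD) (see e.g., Liu and Singh, 1993) is the probability that $x$ lies on a major side of the hyperplane through $Z_1,\ldots,Z_d$. A closed side is major if its $Q$-mass is at least that of the other closed side.

- Projection depth (PD) (see e.g., Zuo and Serfling, 2000a) is $\{1+O(Q,x)\}^{-1}$, where
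$$O(Q,x)=\sup_{\|u\|=1}\frac{|u'x-\mathrm{Median}(u'Z)|}{\mathrm{MAD}(u'Z)}$$
and MAD is the median absolute deviation from the median. Ghosh and Chaudhuri (2005) display the outlyingness $O$ itself, and greatest depth is to be read as least outlyingness.

- Spatial depth (SPD) (see e.g., Vardi and Zhang, 2000) is $1-\|E\{(x-Z)/\|x-Z\|\}\|$, with $0/0=0$.

- Simplicial volume depth (SVD$^\delta$) (Zuo and Serfling, 2000a) is $[1+E\{\nabla(x,Z_1,\ldots,Z_d)^\delta\}]^{-1}$, where $\nabla$ is the volume of the simplex with the given vertices. The usual normalizing factor is common to all classes in a location shift model, and we omit it, as Ghosh and Chaudhuri (2005) do in that model.

Empirical depths are obtained by taking $Q$ to be the empirical distribution of $n$ observations. Our proofs allow any convention for non-unique medians, a zero MAD, or points that do not determine a hyperplane. One may also average over tuples of distinct observations in SD and MJD, since this changes the depth by at most $(d+1)^2/n$.

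The main theorem of Ghosh and Chaudhuri (2005) states that the first four depths yield asymptotically optimal classifiers. Later accounts quote it from that paper (see e.g., Pokotylo, Mozharovskyi and Dyckerhoff, 2019), and we know of no other proof. The original argument applies dominated convergence to two groups of imported results. One group concerns the monotonicity of population depths (see e.g., Liu, 1990; Zuo and Serfling, 2000a). The other consists of uniform convergence theorems for the individual empirical depths (Liu, 1990; Donoho and Gasko, 1992; Nolan, 1992; Liu and Singh, 1993; Zuo and Serfling, 2000b), which draw on the theory of empirical processes and U-statistics. Nearly all the work lies in these results. Here we keep the final step and replace everything that precedes it by three short lemmas, which are proved in the Appendix.

## 2 Optimality of maximum depth classifiers

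Consider $J$ populations with densities $f_1,\ldots,f_J$ and equal priors. Let $D_{n_j}(j,x)$ be the empirical depth of $x$ with respect to a random sample of size $n_j$ from the $j^{th}$ population. The maximum depth classifier is
$$\mathsf d(x)=\arg\max_j D_{n_j}(j,x),$$
with ties broken by any measurable rule. Write $\Delta_{\mathbf n}$ for its unconditional misclassification probability, where $\mathbf n=(n_1,\ldots,n_J)$, and $\Delta$ for the Bayes risk. Ghosh and Chaudhuri (2005) assume throughout that the densities are continuous and everywhere positive. We do not need continuity. We assume positivity for convenience and remove it in Section 3.

### 2.1 Convergence of misclassification rates

The theorems carry the same numbers as in the original paper. The first is the main result.

**Theorem 2.1 :** *Let $f_j(x)=g(x-\mu_j)$ for $j=1,\ldots,J$, where the density $g$ is elliptically symmetric about the origin and $g(kx)\le g(x)$ for all $x$ and all $k>1$. Then, for each of HD, SD, MJD and PD, $\Delta_{\mathbf n}\to\Delta$ as $\min_j n_j\to\infty$.*

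**Theorem 2.2 :** *If, in the same model, $g$ is spherical, the conclusion holds for SPD.*

**Theorem 2.3 :** *In the model of Theorem 2.1, let $\delta\ge1$, and suppose that $E\{\nabla(x,Z_1,\ldots,Z_d)^\delta\}<\infty$ for some $x$ when the $Z_i$ have density $g$. Then the conclusion holds for SVD$^\delta$.*

### 2.2 The method and its relation to earlier work

After a linear change of variables, choosing a nearest center $\mu_j$ is a Bayes rule. The population depths make the same choice (Lemma 2.1). For HD and PD this is read off from a formula. For SD and MJD it holds because the side of a hyperplane containing the center is the heavier side. Next, the empirical distribution can be obtained from the population by moving most of the mass a short distance (Lemma 2.2), and such a move hardly changes the depth of a fixed point (Lemma 2.3). The data therefore enter only once, through their frequencies in finitely many cubes.

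Several ingredients have classical sources.

- The count of entries and exits in Lemma 2.1 is the idea behind Liu's (1990) monotonicity theorem. We write it as an identity from which strictness, which the classifier needs, is immediate.
- The population formulas for HD, PD and MJD are standard (see e.g., Liu and Singh, 1993; Zuo and Serfling, 2000b; Ghosh and Chaudhuri, 2005), as is the use of convexity for SVD$^\delta$ (Zuo and Serfling, 2000a).
- Lemma 2.2 is Varadarajan's (1958) theorem, expressed through Strassen's (1965) coupling description of weak convergence. We prove it directly.
- The passage from weak convergence to uniform convergence over half-spaces appears in Ranga Rao (1962). Continuity in the underlying distribution has been studied separately for SD (Dümbgen, 1992), HD (Mizera and Volauf, 2002) and PD (Zuo, 2003).

The contribution of this article is to combine these ideas into one short argument for all four depths. No result from the papers above is assumed.

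## 3 Concluding remarks

The proof of Theorem 2.1 gives somewhat more than its statement. The exceptional event in Lemma 2.2 does not depend on $x$, so the error rate conditional on the training data converges to $\Delta$ almost surely. Also, independence of the training observations is used only to make cube frequencies converge. The theorem therefore holds for stationary ergodic training sequences independent of the test case, even if $o(n_j)$ observations in each class are altered arbitrarily.

Positivity of $g$ can be dropped as well. Suppose that the support of the standardized density is a ball of finite radius $R$. The function $F$ of the Appendix still exceeds $1/2$ on $(0,\infty)$ and is strictly increasing on $(-R,R)$, which contains $0$ and $q$. So the proofs of convergence are unchanged. Choosing $t<R$ and points inside the ball in the proof of Lemma 2.1 gives $\phi(r)>\phi(s)$ whenever $r<\min\{s,R\}$. This suffices, because points at distance at least $R$ from every center contribute nothing to the integral (4).

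We have not considered the finite sample bounds or the classifier for unequal priors in Ghosh and Chaudhuri (2005).

## Appendix : Proofs

**Standardization and notation :** By assumption, $g(x)=h(\|\Sigma^{-1/2}x\|)$ with $\Sigma$ positive definite and $h$ non-increasing. An invertible affine map preserves half-spaces, hyperplanes and convex hulls, and it merely re-indexes the ratios that define $O$. Applying $\Sigma^{-1/2}$ to all observations therefore changes neither the four depths in Theorem 2.1 nor the error rates, and we may take $\Sigma=I$.

Let $P$ be the distribution with density $g$, and let $Y,Y_0,\ldots,Y_d$ be independent with distribution $P$. The distribution function $F$ of $u'Y$ is the same for every unit vector $u$. It is uniformly continuous and strictly increasing, with $F(-t)=1-F(t)$. Thus $u'Y$ has median $0$ and MAD $q=F^{-1}(3/4)>0$.

Almost surely $Y_1,\ldots,Y_d$ are linearly independent. The hyperplane through them is then $\{y:a'y=1\}$, where $a$ depends continuously on these points. We call $\{y:a'y\le1\}$, which contains the origin, its *inner side*. This side has mass
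$$p=F(1/\|a\|)>1/2. \tag{1}$$
In the three lemmas, $D$ is any of HD, SD, MJD and PD.

**Lemma 2.1 :** *There is a strictly decreasing function $\phi$ on $[0,\infty)$ such that $D(P,x)=\phi(\|x\|)$.*

**Proof of Lemma 2.1 :** By orthogonal invariance, the depth is a function $\phi$ of $\|x\|$.

(i) (**HD and PD**) : From the definitions,
$$HD(P,x)=\inf_{\|u\|=1}\{1-F(u'x)\}=1-F(\|x\|),\qquad O(P,x)=\|x\|/q .$$

For the other two depths, fix a unit vector $e$ and $0\le r<s$. Let $A$ be the event that $\mathrm{conv}(Y_1,\ldots,Y_d)$ meets the open segment from $re$ to $se$. Take $t\in(r,s)$ and $d$ affinely independent points of $\{y:e'y=t\}$ with centroid $te$. Every nearby $d$-tuple also meets the segment with its convex hull. Since $g>0$, it follows that $\Pr(A)>0$.

(ii) (**MJD**) : By (1), the major side is the inner side. If it contains $se$, it contains $re$. On $A$, it contains $re$ but not $se$. Hence $\phi(r)-\phi(s)\ge\Pr(A)>0$.

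(iii) (**SD**) : Let $S=\mathrm{conv}(Y_0,\ldots,Y_d)$ and move a point from $re$ to $se$. Then
$$I\{re\in S\}-I\{se\in S\}=\#\{\text{exits from }S\}-\#\{\text{entries into }S\}.$$
Almost surely no facet hyperplane contains $0$, $re$ or $se$. Also, the point never meets two facets at once, because $e$ and any $d-1$ vertices are almost surely linearly independent. So each facet met accounts for exactly one exit or entry.

The point moves away from the origin, and so it reaches each such facet from the inner side. It therefore exits if the opposite vertex is on the inner side, and enters otherwise. The facet opposite $Y_0$ is met on the event $A$, and given $Y_1,\ldots,Y_d$, the vertex $Y_0$ is on its inner side with probability $p$. The $d+1$ facets contribute equally to the expectation, so by (1),
$$\phi(r)-\phi(s)=(d+1)\,E\{(2p-1)I_A\}>0. \tag{2}$$
□

For $\eta>0$, call a distribution $Q$ *$\eta$-close* to $P$ if there is a random pair $(Y,\tilde Y)$ with $Y\sim P$, $\tilde Y\sim Q$ and $\Pr\{\|\tilde Y-Y\|>\eta\}\le\eta$.

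**Lemma 2.2 :** *Let $P_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence from $P$. Almost surely, for every $\eta>0$, $P_n$ is $\eta$-close to $P$ for all large $n$.*

**Proof of Lemma 2.2 :** It is enough to treat each of $\eta=1/2,1/3,\ldots$ separately. Choose finitely many disjoint cubes $C$ of diameter at most $\eta$ with total $P$-mass above $1-\eta$, and put $w_C=\min\{P(C),P_n(C)\}$. By the strong law, almost surely $\sum_C w_C>1-\eta$ for all large $n$. Now hold the sample fixed. With probability $w_C$, draw $Y$ from $P(\cdot\mid C)$ and $\tilde Y$ from $P_n(\cdot\mid C)$. With the remaining probability, draw them from the normalized unused parts of $P$ and $P_n$. This pair has the required properties. □

**Lemma 2.3 :** *For every $x$, $\ \sup\{|D(Q,x)-D(P,x)|: Q\text{ is }\eta\text{-close to }P\}\to0$ as $\eta\to0$.*

**Proof of Lemma 2.3 :** Let $(Y,\tilde Y)$ be a pair showing that $Q$ is $\eta$-close to $P$. Let $H$ be an open or closed half-space with boundary $\{y:u'y=t\}$, where $\|u\|=1$. If $H$ contains exactly one of $Y$ and $\tilde Y$, then $\|\tilde Y-Y\|>\eta$ or $|u'Y-t|\le\eta$. Hence
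$$|Q(H)-P(H)|\le\varepsilon(\eta):=\eta+\sup_t\{F(t+\eta)-F(t-\eta)\}, \tag{3}$$
and $\varepsilon(\eta)\to0$ as $\eta\to0$.

(i) (**HD and PD**) : The case of HD is immediate from (3). For PD, fix $\theta\in(0,q/2)$ and take $\eta$ so small that
$$F(\theta)-\varepsilon(\eta)>\tfrac12,\qquad F(q-\theta)+\varepsilon(\eta)<\tfrac34<F(q+\theta)-\varepsilon(\eta).$$
By (3), for every unit vector $u$, any median $m$ of $u'\tilde Y$ satisfies $|m|\le\theta$. Using (3) again,
$$\Pr\{|u'\tilde Y-m|\le q-2\theta\}\le 2F(q-\theta)-1+2\varepsilon(\eta)<\tfrac12,$$
$$\Pr\{|u'\tilde Y-m|\le q+2\theta\}\ge 2F(q+\theta)-1-2\varepsilon(\eta)>\tfrac12 .$$
So the MAD is within $2\theta$ of $q$. Since $\theta$ is arbitrary, the ratio defining $O(Q,x)$ tends to $|u'x|/q$ uniformly in $u$ and $Q$.

(ii) (**SD and MJD**) : Take independent copies $(Y_i,\tilde Y_i)$, $i=0,\ldots,d$, of the pair. Almost surely, the barycentric coordinates of $x$ with respect to $Y_0,\ldots,Y_d$ and the number $a'x-1$ are all defined and non-zero. By continuity and (1), there is then an $\eta_0>0$, depending only on $x$ and $Y_0,\ldots,Y_d$, with the following property. If $\eta<\eta_0$ and each $Y_i$ is moved by at most $\eta$, all these numbers remain defined and keep their signs, and the new hyperplane $\{y:\tilde a'y=1\}$ satisfies
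$$F(1/\|\tilde a\|)-\varepsilon(\eta)>1/2 .$$
By (3), the inner side of the new hyperplane is its only major side under $Q$. Such a move therefore affects neither whether $x$ lies in the simplex nor whether it lies on the major side. Thus, for both depths,
$$|D(Q,x)-D(P,x)|\le(d+1)\eta+\Pr\{\eta_0\le\eta\}.$$
This bound does not depend on $Q$ and tends to $0$ with $\eta$. □

**Proof of Theorem 2.1 :** Apply Lemmas 2.2 and 2.3 to the $j^{th}$ training sample translated by $-\mu_j$. Almost surely, for all $x$ and $j$,
$$D_{n_j}(j,x)\to\phi(\|x-\mu_j\|).$$
By Lemma 2.1, only the centers nearest to $x$ maximize this limit. So, for every $x$, the probability that $\mu_{\mathsf d(x)}$ is a nearest center tends to one. As $h$ is non-increasing, a nearest center maximizes $f_j(x)$. Hence the integrand in
$$\Delta_{\mathbf n}-\Delta=\frac1J\int E\Big\{\max_j f_j(x)-f_{\mathsf d(x)}(x)\Big\}\,dx \tag{4}$$
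tends to zero for every $x$. It lies between $0$ and $\sum_j f_j(x)$, and dominated convergence completes the proof. □

This last argument needs only a strictly decreasing $\phi$ and convergence in probability of the empirical depth at each point. We now check these two facts for the remaining depths, with $e$, $r<s$ and $A$ as in Lemma 2.1.

**Proof of Theorem 2.2 :** Here $g$ is already spherical. Write $Y=\xi e+W$ with $W$ orthogonal to $e$. The symmetry $W\mapsto-W$ gives $E\{(re-Y)/\|re-Y\|\}=\psi(r)e$, where
$$\psi(r)=E\left[\frac{r-\xi}{\{(r-\xi)^2+\|W\|^2\}^{1/2}}\right].$$
The integrand is non-decreasing in $r$, and it changes sign between $r$ and $s$ on the event $r<\xi<s$, which has positive probability. Since $\psi(0)=0$, we have $\phi=1-\psi$, which is strictly decreasing.

If $Q$ is $\eta$-close to $P$, the inequality $\big\|y/\|y\|-z/\|z\|\big\|\le2\|y-z\|/\|y\|$ gives
$$|SPD(Q,x)-SPD(P,x)|\le2\eta+2E\min\{1,\eta/\|x-Y\|\}.$$
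This bound tends to $0$ with $\eta$, so Lemma 2.2 gives convergence of the empirical depth. □

**Proof of Theorem 2.3 :** Standardization multiplies all volumes by one constant and so leaves the classifier unchanged. With $v=\nabla(0,Y_1,\ldots,Y_d)>0$, we have $\nabla(x,Y_1,\ldots,Y_d)=v\,|1-a'x|$. Changing the sign of every $Y_i$ preserves $v$ and changes the sign of $a$. Therefore
$$V(r):=E\{\nabla(re,Y_1,\ldots,Y_d)^\delta\}=E\{v^\delta\kappa(r)\},\qquad \kappa(r)=\tfrac12\big(|1-r\,a'e|^\delta+|1+r\,a'e|^\delta\big).$$
The function $\kappa$ is even and convex, hence non-decreasing on $[0,\infty)$. In particular, the hypothesis gives $V(0)<\infty$. Conditioning on $Y_2,\ldots,Y_d$ shows that $E|u'Y_1|^\delta<\infty$ for some unit vector $u$, and hence for all of them. So $E\|Y\|^\delta<\infty$, and the bound $\nabla(x,Y_1,\ldots,Y_d)\le\prod_i\|Y_i-x\|$ shows that $V$ is finite everywhere.

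On $A$ we have $s\,a'e>1$, so $\kappa(s)>1=\kappa(0)$, and convexity gives $\kappa(r)<\kappa(s)$. Thus $\phi=1/(1+V)$ is strictly decreasing.

In the empirical average of $\nabla^\delta$, tuples with a repeated index contribute zero. Up to a factor tending to one, it is therefore an average over distinct indices. Split each term into $\min\{\nabla^\delta,K\}$ and a non-negative remainder. The average of the first parts has variance at most $K^2d^2/n$, since terms with no common index are independent. The average of the remainders has a mean that is free of $n$ and tends to zero as $K\to\infty$. Chebyshev's and Markov's inequalities now give convergence in probability to $V(\|x\|)$. □
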